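# Optimal Estimation of the Derivatives of a Density on an Arbitrary Known Support

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the estimation of the partial derivatives of a density $f$ with respect to a known measure $\mu$ on $\mathbb R^N$, for instance the uniform law on a domain. The density belongs to a Hölder ball of order $s>1$ and is bounded by a known integrable envelope. No condition is put on the shape of the support. We build one linear estimator whose derivatives attain the pointwise modulus of continuity at all points at once. If the envelope is comparable to a density lying well inside the class, $\mu$ has no atom and the sample is large enough, we also build one prior which is least favorable, up to a constant, at all points and for all derivatives. The minimax integrated risk is then the integral of the pointwise minimax risks, up to constants that do not depend on $\mu$. An estimator adapting to $s$, for a known radius, loses at most a logarithmic factor. For a constant envelope, the modulus is evaluated by a recursion on the local moments of $\mu$. On planar cusps we obtain explicit rates with a phase transition, and we give a domain on which local polynomial estimators of every fixed degree are inconsistent for a first derivative at the tip.

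**AMS Classification:** 62G07, 62C20

**Keywords:** estimation of derivatives of a density, boundary effect, minimax risk, least favorable prior, Whitney extension problem

## 1. INTRODUCTION

### 1.1. Motivations and Content

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. The estimation of the derivatives of $f$ is well understood when there is no boundary: see [9] for periodic densities and [15] for densities on $\mathbb R^N$. Comte, Duval and Sacko [7] study the half-line with Laguerre projection estimators. Their main result requires $f$ to vanish at the origin, and their bound for the first derivative deteriorates when $f(0)>0$. In their Remark 1, they observe that the end of the support is a real difficulty which the literature tends to avoid. Their work leads to two questions.

(1) How do the support, and the way in which the density vanishes, determine the best integrated risk for a derivative?

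(2) Can this risk be reached by differentiating one estimator of the density?

In dimension $N\ge2$ these questions are harder. A support may be thin in some directions, curved, disconnected or fractal, and it may carry much less information on one derivative than on another.

Available results rely on a description of the geometry. Densities on a cube are treated in [1]. The closest works are [3] and [2], which study the value of a density at one point of a complicated domain by local polynomials. In univariate regression, rates depending on the local mass of the design are obtained in [12] and, for Lipschitz functions and doubling designs, in [17]. The effect of small values of a density is studied in [16].

For a single linear functional, geometry can be bypassed: Donoho and Liu [8] show that the minimax risk over a convex class is governed by a modulus of continuity. Integrating this modulus gives an upper bound on the integrated risk. In general the bound is not sharp, because the worst density depends on the point. On a Sobolev ball it is wrong by a power of $n$. On a Hölder ball over a cube it is sharp, as one sees by placing identical bumps on a grid. That construction fails on an irregular support. There, the extremal perturbations must follow the support, and perturbations of very different sizes are needed at the same point.

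We prove that, for Hölder classes, the integrated bound is sharp on **every** support. Under Assumptions (A1)–(A3) below and for $n$ large enough,

$$
\inf_{\widehat g}\ \sup_{f}\ \mathbb E_f\int|\widehat g-\partial^\alpha f|^p\,d\nu\ \asymp\ \int\omega_{s,\alpha}(x,n)^p\,d\nu(x)
$$

for all $|\alpha|<s$, all $p\in[1,\infty)$ and all Radon measures $\nu$. Here $\omega_{s,\alpha}$ is the pointwise modulus, and the constants do not depend on the support. Moreover, the derivatives of a single estimator attain these bounds. This answers both questions for Hölder classes. To our knowledge, it is the first such result for derivatives with no geometric assumption. We make no claim about the Sobolev–Laguerre classes of [7].

The main new ingredient is Proposition 2.1. It provides one family of perturbations, with bounded overlap, which is extremal at all points. Its proof selects finitely many critical scales at each point and then compares two determinants. The idea that a convex set of Taylor polynomials has only a bounded number of relevant scales comes from work on the Whitney extension problem [10, 6]. The upper bound combines the duality argument of [8] with Fefferman's linear extension operator [11].

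Section 2 contains the upper bound, the lower bound and the adaptive estimator. Section 3 explains how to evaluate the modulus, and Section 4 treats cusps. Proofs are in Section 5 and Appendix A. The extension theorems that we use are stated in Appendix B.

### 1.2. Notations and Definition of the Regularity Classes

For $s>1$, let $m=\lceil s\rceil-1$ and $\eta=s-m\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. For $u\in C^m(\mathbb R^N)$, set

$$
\|u\|_s=\max_{|\beta|\le m}\|\partial^\beta u\|_\infty\ \vee\ \max_{|\beta|=m}\ \sup_{0<|x-y|_1\le1}\frac{|\partial^\beta u(x)-\partial^\beta u(y)|}{|x-y|_1^{\eta}} .
$$

With this convention $\|u\|_s$ is nondecreasing in $s$.

Let $\mathcal P$ be the space of polynomials of degree at most $m$, and $D=\dim\mathcal P$. The Taylor polynomial of $u$ at $x$ is $J_xu\in\mathcal P$. For $\delta>0$, define the Euclidean norm

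$$
|P|_{x,\delta}^2=\sum_{|\beta|\le m}\delta^{2(|\beta|-s)}|\partial^\beta P(x)|^2 .
$$

It satisfies

$$
(\delta/\delta')^{s}|P|_{x,\delta}\le|P|_{x,\delta'}\le(\delta/\delta')^{\eta}|P|_{x,\delta}\qquad(\delta\le\delta').\tag{1}
$$

By Taylor's formula, there is $C_0=C_0(s,N)\ge1$ such that, for $|x-y|\le\delta$,

$$
|P|_{y,\delta}\le C_0|P|_{x,\delta},\qquad |J_xu-J_yu|_{x,\delta}\le C_0\,(|x-y|/\delta)^\eta\,\|u\|_s.\tag{2}
$$

Finally, $\chi$ is a fixed smooth function with values in $[0,1]$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$.

## 2. ESTIMATION OF THE DERIVATIVES

### 2.1. Assumptions and Modulus of Continuity

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^N$, let $w\ge0$ be measurable and let $L>0$. All three are known. The observations have law $f\,d\mu$, where $f$ belongs to

$$
\mathcal F_s=\Big\{f:\ \|f\|_s\le L,\quad 0\le f\le w\ \ \mu\text{-a.e.},\quad \int f\,d\mu=1\Big\}.
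$$

Thus the density is the restriction of a smooth function to the support, and it need not vanish at the boundary. We consider the following assumptions.

**(A1)** $\int w\,d\mu<\infty$.

**(A2)** There are $\kappa>0$ and $f_0$ such that $\int f_0\,d\mu=1$, $\|f_0\|_s\le L/2$ and $\kappa w\le f_0\le w/2$ $\mu$-a.e.

**(A3)** $\mu$ has no atom.

The last two are only used for lower bounds. There are two main cases.

* *The whole ball.* Here $\mu$ is any probability measure and $w\equiv L\ge2$. The envelope is then no restriction, and (A2) holds with $f_0\equiv1$ and $\kappa=1/L$.
* *A neighborhood of a density.* Here $f_0$ is any density with $\|f_0\|_s\le L/2$, and $w=2|f_0|$, $\kappa=1/2$. The zeros and the tails of $f_0$ are arbitrary.

For $t>0$ and $|\alpha|<s$, with the convention $0/0=0$, define

$$
U_s=\{u:\|u\|_s\le L,\ |u|\le w\ \mu\text{-a.e.}\},\qquad K_s(t)=\Big\{u\in U_s:\ t\int\frac{u^2}{w}\,d\mu\le1\Big\},
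$$

$$
\omega_{s,\alpha}(x,t)=\sup_{u\in K_s(t)}|\partial^\alpha u(x)|.\tag{3}
$$

### 2.2. Risk Bound

**Theorem 2.1.** *Suppose that (A1) holds. Let $s>1$, $n\ge1$, and let $\varepsilon$ be any positive continuous function on $\mathbb R^N$. There is a kernel $G$, of class $C^m$ in its first variable, such that $\widehat f=n^{-1}\sum_iG(\cdot,X_i)$ satisfies*

$$
\big(\mathbb E_f|\partial^\alpha\widehat f(x)-\partial^\alpha f(x)|^p\big)^{1/p}\le C\big(\omega_{s,\alpha}(x,n)+\varepsilon(x)\big)
$$

*for all $f\in\mathcal F_s$, $x\in\mathbb R^N$, $|\alpha|<s$ and $p\in[1,\infty)$. The constant $C$ depends only on $s,N,p$.*

For the whole ball, $\omega_{s,\alpha}(x,n)\ge cn^{-1/2}$, so the term $\varepsilon$ can be dropped.

### 2.3. Lower Bound

**Theorem 2.2.** *Let $s>1$ and suppose that (A1)–(A3) hold. There are $c=c(s,N)>0$ and $n_0$ with the following property. For each $n\ge n_0$ there is a prior $\pi_n$ on $\mathcal F_s$ such that, for all $x\in\mathbb R^N$, all $|\alpha|<s$ and all statistics $T$,*

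$$
\int\mathbb P_f\big(|T-\partial^\alpha f(x)|\ge c\kappa\,\omega_{s,\alpha}(x,n)\big)\,\pi_n(df)\ge\frac14.\tag{4}
$$

*At the pairs $(x,\alpha)$ with $\partial^\alpha f_0(x)=0$, this holds for every $n\ge1$ and without (A3).*

The point is that $\pi_n$ depends neither on $x$ nor on $\alpha$, so that (4) can be integrated. This gives our main result.

**Theorem 2.3.** *Let $s>1$, suppose that (A1)–(A3) hold and let $n\ge n_0$. For every Radon measure $\nu$, every $|\alpha|<s$ and every $p\in[1,\infty)$,*

$$
c\,\kappa^p\int\omega_{s,\alpha}(x,n)^p\,d\nu\ \le\ \inf_{\widehat g}\sup_{f\in\mathcal F_s}\mathbb E_f\int|\widehat g-\partial^\alpha f|^p\,d\nu\ \le\ C\int\omega_{s,\alpha}(x,n)^p\,d\nu,\tag{5}
$$

*where the infimum is over all estimators and $c,C>0$ depend only on $s,N,p$. For the whole ball and $\alpha\ne0$, (5) holds for every probability measure $\mu$ and every $n\ge1$.*

Taking a Dirac mass for $\nu$ shows that $\omega_{s,\alpha}(x,n)^p$ is the order of the minimax risk at $x$.

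Theorem 2.2 rests on a deterministic statement. Call a nonempty subset $\mathcal K$ of $\{\|u\|_s\le1\}$ *solid* if it is convex, closed under locally uniform convergence, and satisfies

$$
u\in\mathcal K,\quad \|v\|_s\le1,\quad |v|\le|u|\quad\Longrightarrow\quad v\in\mathcal K.
$$

The set $K_s(t)/L$ is solid.

**Proposition 2.1.** *There is $M=M(s,N)\ge1$ such that every solid set $\mathcal K$ contains a countable family $(g_i)$ with the following properties.*

(i) *Each point of $\mathbb R^N$ lies in the support of at most $M$ of the $g_i$.*

(ii) *For every $x\in\mathbb R^N$ and every linear form $\ell$ on $\mathcal P$,*

$$
\sup_{u\in\mathcal K}|\ell(J_xu)|\le M\max_i|\ell(J_xg_i)|.
$$

### 2.4. Adaptive Estimator

The next estimator uses $\mu$, $w$ and $L$, but not $s$. It is a smoothest density passing a finite list of linear tests, in the spirit of the polyhedral estimates of [13].

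**Theorem 2.4.** *Suppose that (A1) holds and $n\ge3$. There is an estimator $\widetilde f$ such that, for every $f\in\bigcup_{s>1}\mathcal F_s$, the following holds with probability at least $1-n^{-2}$. For all $s>1$ with $f\in\mathcal F_s$, all $x\in[-n,n]^N$ and all $|\alpha|<s\wedge n$,*

$$
|\partial^\alpha\widetilde f(x)-\partial^\alpha f(x)|\le C\Big(\omega_{s,\alpha}\Big(x,\frac n{\log n}\Big)+L\,n^{-(1\wedge(s-|\alpha|))}\Big).
$$

*The constant $C$ depends only on $N$.*

**Remark 1.** By convexity, $\omega_{s,\alpha}(x,n/\log n)\le\sqrt{\log n}\ \omega_{s,\alpha}(x,n)$. Replacing $n$ by $n/\log n$ is the usual price of pointwise adaptation [14, 4]. We do not determine the supports on which it can be avoided for an integrated loss.

## 3. FURTHER QUESTIONS

In Sections 3.1, 3.2 and 4 we consider the whole ball, and constants may depend on $L$.

### 3.1. Evaluation of the Modulus from Local Moments

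Definition (3) is an optimization over functions. It can be replaced by a recursion in the finite-dimensional space $\mathcal P$.

Fix a translate of the dyadic grid. Let $\tau$ be the largest power of 2 with $\tau^s\le n^{-1/2}$, and call *leaves* the cubes of side $\tau$. For a cube $Q$ with center $z$ and side $\delta$, write $|P|_Q=|P|_{z,\delta}$. Going from the leaves up to the cubes of side 1, define

$$
\Phi_Q(P)=\int_QP^2\,d\mu\quad\text{for a leaf},\qquad \Phi_Q(P)=\sum_{Q'\text{ child of }Q}\ \min_{|R|_Q\le1}\Phi_{Q'}(P+R)\quad\text{otherwise}.\tag{6}
$$

Consider the unit cube of the grid containing $x$. Let $\mathcal W(x)$ be its partition into the leaf containing $x$ and the maximal dyadic cubes disjoint from that leaf. Set $\Psi_x(P)=\sum_{Q\in\mathcal W(x)}\Phi_Q(P)$.

**Theorem 3.1.** *There is an integer $q=q(s,N)$ with the following property. Let $\Psi_x^{(i)}$ correspond to the grid translated by $(i/q,\dots,i/q)$. For every probability measure $\mu$, and all $x$, $n$ and $|\alpha|<s$,*

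$$
\omega_{s,\alpha}(x,n)\asymp\max\Big\{|\partial^\alpha P(x)|:\ P\in\mathcal P,\ |P|_{x,1}\le1,\ \max_{0\le i<q}\Psi^{(i)}_x(P)\le\frac1n\Big\},
$$

*with constants depending only on $s,N,L$.*

### 3.2. Supports with the Classical Rate

**Proposition 3.1.** *Let $\mu$ be the uniform law on an open set $\Omega$ of finite volume, and let $|\alpha|<s$. The bound*

$$
\sup_{x\in\Omega}\omega_{s,\alpha}(x,n)=O\big(n^{-(s-|\alpha|)/(2s+N)}\big)
$$

*holds if and only if there is $c>0$ such that $\mu(B(x,r))\ge cr^N$ for all $x\in\Omega$ and $r\le1$.*

### 3.3. The Half-Line

Let $\mu$ be the Lebesgue measure on $\mathbb R^+$ and $w(x)=2e^{-x}$. For $x\ge0$, $h\le1$ and $u\in K_s(n)$, comparing $u$ with its Taylor polynomial on $[x,x+h]$ gives

$$
|u^{(d)}(x)|\le C\big(h^{s-d}+h^{-d-1/2}(e^{-x}/n)^{1/2}\big).
$$

Hence $\omega_{s,d}(x,n)\le C(e^{-x}/n)^{(s-d)/(2s+1)}$. By Theorem 2.1, the derivatives of order $d<s$ of one estimator have integrated quadratic risk $O(n^{-2(s-d)/(2s+1)})$ on $\mathbb R^+$. On this class, a positive value $f(0)$ does not slow the rate.

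## 4. EXAMPLES

### 4.1. Rates on Cusps

Let $a\ge1$, let $\gamma:\mathbb R\to\mathbb R$ satisfy $\|\gamma\|_s<\infty$, and let $\mu$ be the uniform law on

$$
\Omega=\{(x,y):\ 0<x<1,\ \ \gamma(x)<y<\gamma(x)+x^a\}.\tag{7}
$$

**Proposition 4.1.** *Let $1\le d<s$. Uniformly in $(x,y)\in\overline\Omega$, the modulus of $\partial_y^d$ at $(x,y)$ is of order $h^{s-d}$, where $h$ solves*

$$
n\,h^{2(s-d)+1}\big(h\wedge(x+h)^a\big)^{2d+1}=1.\tag{8}
$$

*Consequently,*

$$
\inf_{\widehat g}\sup_{f\in\mathcal F_s}\mathbb E_f\int_\Omega|\widehat g-\partial_y^df|^2\ \asymp\ n^{-\frac{s-d}{s+1}}+n^{-\frac{2(s-d)+1+a}{2(s-d)+1+a(2d+1)}}.
$$

*The constants depend only on $s,L,a$ and $\|\gamma\|_s$.*

The first term is the classical planar rate, and the second comes from the tip. For $d=1$, the tip dominates exactly when $a(s-2)>2s-1$.

### 4.2. Comparison with Local Polynomials

In (7), take $\gamma(x)=x^b$ on $[0,1]$, with $b$ irrational and $s<b<a$. The optimal error for $\partial_yf(0,0)$ is then of order $n^{-(s-1)/(2s-1+3a)}$.

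Let $\Omega_h=\Omega\cap(-h,h)^2$, and let $(\varphi_j)$ be an orthonormal basis of the polynomials of degree at most $k$ in $\mathbb L^2(\Omega_h,\mu)$. The local polynomial estimator is

$$
\widehat P_h=\sum_j\Big(\frac1n\sum_{i=1}^n\varphi_j(X_i)\mathbf 1_{\Omega_h}(X_i)\Big)\varphi_j.
$$

**Proposition 4.2.** *There is $f\in\mathcal F_s$ with $\partial_yf(0,0)\ne0$ such that, for every fixed degree $k$, $\mathbb E_f\,\partial_y\widehat P_h(0,0)\to0$ as $h\to0$.*

Thus no deterministic sequence of bandwidths tending to zero makes the quadratic risk of this estimator tend to zero.

## 5. PROOFS

Unless otherwise stated, $c$ and $C$ depend only on $s$ and $N$. We use two lemmas, proved in Appendix A.

**Lemma 5.1.** *Let $\mathcal K$ be solid and $u\in\mathcal K$. Assume $\delta\le A$ and $|J_xu|_{x,\delta}\le A$. Let $\theta$ be smooth and supported in $B(x,\delta)$, with $|\partial^\beta\theta|\le A\delta^{-|\beta|}$ for $|\beta|\le m+1$. Then $\theta u\in C(A,s,N)\,\mathcal K$.*

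**Lemma 5.2.** *Assume (A1). Let $U$ be a convex symmetric set of measurable functions bounded by $w$ in absolute value $\mu$-a.e. Let $\ell$ be linear on its span, and let $r,t>0$. Suppose that $|\ell(u)|\le r$ whenever $u\in U$ and $t\int u^2/w\,d\mu\le1$. Then there is a measurable function $k$ with*

$$
|k|\le rt,\qquad\int k^2w\,d\mu\le r^2t,\qquad\sup_{u\in U}\Big|\ell(u)-\int ku\,d\mu\Big|\le2r.
$$

For such a function $k$ and any density $f\le w$, Bernstein's inequality gives

$$
\mathbb P_f\Big(\Big|\frac1n\sum_ik(X_i)-\int kf\,d\mu\Big|>r\sqrt{\frac{2vt}n}+r\,\frac{vt}n\Big)\le2e^{-v},\qquad v>0.\tag{9}
$$

### 5.1. Proof of Proposition 2.1

Let $\sigma(x)=\{J_xu:u\in\mathcal K\}$. By the Arzelà–Ascoli theorem, it is a compact convex symmetric subset of $\mathcal P$. For such a set $S$ and $1\le k\le D$, define the width

$$
\lambda_k(S;x,\delta)=\inf_{\dim V<k}\ \sup_{P\in S}\ \inf_{R\in V}|P-R|_{x,\delta},
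$$

where $V$ runs over subspaces of $\mathcal P$. For an ellipsoid, this is its $k$th largest semi-axis. We recall John's theorem: $S$ contains a centered ellipsoid $\mathcal E$, with the same span, such that $S\subset\sqrt D\,\mathcal E$.

**5.1.1. Critical scales.** The widths inherit the inequalities (1). Hence, for $k\le\dim\operatorname{span}\sigma(x)$, there is a unique $\delta_k(x)>0$ such that

$$
\lambda_k(\sigma(x);x,\delta_k(x))=1.\tag{10}
$$

For larger $k$ the width vanishes, and we put $\delta_k(x)=0$. Since $|P|_{x,1}\le\sqrt D$ on $\sigma(x)$, we have $\delta_k(x)\le D^{1/(2\eta)}$.

Fix $\epsilon_0\in(0,1)$ with $C_0\epsilon_0^\eta\le1/(2D)$. Let $\delta=\delta_k(z)>0$ and $|x-z|\le\epsilon_0\delta$. By (2), the Hausdorff distance between $\sigma(x)$ and $\sigma(z)$ for $|\cdot|_{z,\delta}$ is at most $1/2$. Therefore $\lambda_k(\sigma(x);x,\delta)$ lies in $[1/(2C_0),2C_0]$, and (1) yields

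$$
C^{-1}\delta_k(z)\le\delta_k(x)\le C\delta_k(z)\qquad\text{if }|x-z|\le\epsilon_0\delta_k(z).\tag{11}
$$

**5.1.2. Construction of the family.** Fix $k$. The Vitali covering lemma gives a countable set $Z_k\subset\{\delta_k>0\}$ such that the balls $B(z,\epsilon_0\delta_k(z)/10)$, $z\in Z_k$, are disjoint and the balls $B(z,\epsilon_0\delta_k(z)/2)$ cover $\{\delta_k>0\}$. By (11) and a comparison of volumes, each point belongs to at most $C$ of the balls $B(z,\epsilon_0\delta_k(z))$.

Let $z\in Z_k$ and $\delta=\delta_k(z)$. By (10), the John ellipsoid of $\sigma(z)$ has $k$ semi-axes of length at least $D^{-1/2}$. So there are $u_1,\dots,u_k\in\mathcal K$ such that the polynomials $\sqrt D\,J_zu_l$ are orthonormal for $|\cdot|_{z,\delta}$. Set

$$
g_{k,z,l}=c_1\,\chi\Big(\frac{\cdot-z}{\epsilon_0\delta}\Big)u_l,\qquad 1\le l\le k.
$$

By Lemma 5.1, these functions belong to $\mathcal K$ for a small constant $c_1=c_1(s,N)$. They form the family $(g_i)$. As $k\le D$, property (i) holds.

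Now fix $x$, and let $S\subset\sigma(x)$ be the convex hull of the polynomials $\pm J_xg_i$. If $\delta_k(x)>0$, choose $z\in Z_k$ with $|x-z|<\epsilon_0\delta/2$, where $\delta=\delta_k(z)$. Then $J_xg_{k,z,l}=c_1J_xu_l$. By (2), for all $b\in\mathbb R^k$,

$$
\Big|\sum_lb_lJ_xu_l\Big|_{z,\delta}\ge\Big(\frac1{\sqrt D}-\frac{\sqrt D}{2D}\Big)|b|=\frac{|b|}{2\sqrt D}.
$$

Thus $S$ contains a $k$-dimensional ball of radius $c$ for $|\cdot|_{z,\delta}$. By (1), (2) and (11), this norm is uniformly equivalent to $|\cdot|_{x,\delta_k(x)}$. We conclude that, for some $c_2=c_2(s,N)>0$,

$$
\lambda_k(S;x,\delta_k(x))\ge c_2\qquad\text{for all }k\le\dim\operatorname{span}\sigma(x).\tag{12}
$$

**5.1.3. Comparison of determinants.** It remains to prove that $\sigma(x)\subset CS$, which is (ii). The difficulty is that (10) and (12) compare the two sets in a different norm for each $k$.

We may assume $\sigma(x)\neq\{0\}$. Work in $V=\operatorname{span}\sigma(x)$, which is also the span of $S$ by (12). Choose ellipsoids

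$$
\mathcal E'\subset S\subset\sigma(x)\subset\mathcal E,\qquad\text{with}\quad S\subset\sqrt D\,\mathcal E',\quad\mathcal E\subset\sqrt D\,\sigma(x).
$$

In a fixed basis of $V$, let $H\preceq H'$ be the positive definite matrices with unit balls $\mathcal E$ and $\mathcal E'$. Let $A_\delta$ be the matrix of $|\cdot|_{x,\delta}^2$. From the definition of this norm,

$$
0\preceq-\delta\,\frac{dA_\delta}{d\delta}\preceq2sA_\delta .
$$

Moreover, $A_\delta^{-1}\to0$ as $\delta\to0$, and $A_\delta\to0$ as $\delta\to\infty$. Put

$$
F(\delta)=\log\det(A_\delta+H')-\log\det(A_\delta+H).
$$

Then $F(0+)=0$ and $F(\infty)=\log(\det H'/\det H)$. The matrix $R_\delta=(A_\delta+H)^{-1}-(A_\delta+H')^{-1}$ is positive semidefinite. Hence

$$
\delta F'(\delta)=\operatorname{tr}\Big(-\delta\frac{dA_\delta}{d\delta}R_\delta\Big)\le2s\operatorname{tr}(A_\delta R_\delta)=2s\sum_{k\le\dim V}\Big(\frac{a_k(\delta)}{1+a_k(\delta)}-\frac{b_k(\delta)}{1+b_k(\delta)}\Big).\tag{13}
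$$

Here $a_k(\delta)=\lambda_k(\mathcal E;x,\delta)^2$ and $b_k(\delta)=\lambda_k(\mathcal E';x,\delta)^2$ are the eigenvalues of $A_\delta$ relative to $H$ and $H'$.

Write $\delta_k=\delta_k(x)$. By (1), (10) and (12), the $k$th term of the sum is at most

$$
a_k(\delta)\le D(\delta_k/\delta)^{2\eta}\quad\text{if }\delta\ge\delta_k,\qquad\qquad \frac1{b_k(\delta)}\le Dc_2^{-2}(\delta/\delta_k)^{2\eta}\quad\text{if }\delta\le\delta_k.
$$

Integrating (13) with respect to $d\delta/\delta$, we obtain

$$
\log\frac{\det H'}{\det H}\le\frac{sD^2(1+c_2^{-2})}{\eta}.
$$

The eigenvalues of $H'$ relative to $H$ are all at least 1, and their product is bounded. So $H'\preceq CH$, and $\sigma(x)\subset\mathcal E\subset\sqrt C\,\mathcal E'\subset\sqrt C\,S$. □

### 5.2. Proof of Theorem 2.2

Apply Proposition 2.1 to $K_s(n)/L$ and multiply the family by $L$. This gives functions $g_i\in K_s(n)$. Put $m_i=\int g_i\,d\mu$ and $a=\kappa/(8M)$. For a sequence of signs $\xi$, set

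$$
f_\xi=f_0+a\sum_i\xi_i(g_i-m_if_0).
$$

Let $\pi_n$ be the law of $f_\xi$ when the signs are independent and uniform.

*The prior is carried by $\mathcal F_s$.* By (i) and (A2), $\sum_i|g_i|\le Mf_0/\kappa$ $\mu$-a.e., so $\sum_i|m_i|\le M/\kappa$. Hence $\int f_\xi\,d\mu=1$ and $|f_\xi-f_0|\le f_0/4$ $\mu$-a.e.

At most $2M$ of the supports meet a given pair of points. Therefore the finite partial sums of $\sum_i\xi_ig_i$ have norm at most $2ML$. By the Arzelà–Ascoli theorem, so does the whole sum, which can be differentiated term by term. As $\kappa\le1/2$, we get $\|f_\xi\|_s\le9L/16+L/8\le L$.

*Changing one sign.* If $\xi$ and $\xi'$ differ only at $i$, then

$$
\int\frac{(f_\xi-f_{\xi'})^2}{f_\xi}\,d\mu\le\frac{16a^2}3\int\frac{g_i^2}{f_0}\,d\mu\le\frac{16a^2}{3\kappa n}\le\frac1{24n}.
$$

The Kullback divergence between the two sample laws is thus at most $1/24$, and their total variation distance is at most $1/2$. The values of $\partial^\alpha f(x)$ differ by $2a\Delta_i$, where

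$$
\Delta_i=|\partial^\alpha g_i(x)-m_i\partial^\alpha f_0(x)|.
$$

We apply the two-point bound and average over the other signs, as in Assouad's lemma [19]. For every $i$, this gives

$$
\int\mathbb P_f\big(|T-\partial^\alpha f(x)|\ge a\Delta_i\big)\,\pi_n(df)\ge\frac14.
$$

The Cauchy–Schwarz inequality gives $|m_i|\le(\kappa n)^{-1/2}$. By (ii), there is an index $i$ with

$$
\Delta_i\ge\frac{\omega_{s,\alpha}(x,n)}M-\frac{|\partial^\alpha f_0(x)|}{\sqrt{\kappa n}}.\tag{14}
$$

This proves (4) when $\partial^\alpha f_0(x)=0$.

*The last term of (14).* Let $\Lambda=2M/\sqrt\kappa$. Under (A3), there is $r\in(0,1]$ such that $\int_{B(x,r)}f_0\,d\mu\le\Lambda^{-2}$ for all $x$. The function

$$
u=\Lambda n^{-1/2}\chi\big((\cdot-x)/r\big)f_0
$$

satisfies $n\int u^2/w\,d\mu\le1$ and $\|u\|_s\le C\Lambda n^{-1/2}r^{-s}L$. It belongs to $K_s(n)$ as soon as $n\ge n_0:=C'\Lambda^2r^{-2s}$. Then $\omega_{s,\alpha}(x,n)\ge\Lambda n^{-1/2}|\partial^\alpha f_0(x)|$, and the right-hand side of (14) is at least $\omega_{s,\alpha}(x,n)/(2M)$. So (4) holds with $c=1/(16M^2)$. □

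### 5.3. Proof of Theorem 2.1

Let $\mathcal K=K_s(n)/L$ and $\sigma(y)=\{J_yu:u\in\mathcal K\}$. These sets are Whitney convex, in the sense of Appendix B, with a constant depending only on $s,N$. Indeed, if $P=J_yu$, $R$ and $\delta$ are as in that definition, it suffices to apply Lemma 5.1 with $\theta=\chi((\cdot-y)/\delta)R$.

*Estimation of one Taylor polynomial.* Choose an Auerbach basis $(P_{y,l})_l$ of the span of $\sigma(y)$. This means that $P_{y,l}\in\sigma(y)$ and that the coordinate forms are bounded by 1 on $\sigma(y)$. By (A1), every $u\in U_s$ has a positive multiple in $K_s(n)$. We can therefore write $J_yu=\sum_la_{y,l}(u)P_{y,l}$ on $U_s$.

Apply Lemma 5.2 to $a_{y,l}$ with $U=U_s$, $r=L$ and $t=n$. By (9), the resulting empirical mean $\widehat a_{y,l}$ satisfies

$$
\big(\mathbb E_f|\widehat a_{y,l}-a_{y,l}(f)|^p\big)^{1/p}\le C_pL,\qquad f\in\mathcal F_s.\tag{15}
$$

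*Construction of one function.* Take a smooth partition of unity made of the integer translates of a nonnegative compactly supported function. Let $\theta$ be one of its members. Choose $\tau\le1$ with $L\tau^\eta\le\varepsilon$ on $\operatorname{supp}\theta$, and a finite $\tau$-net $E$ of this support.

Call $v$ *admissible* if $\|v\|_s\le C$ and $J_yv\in C\sigma(y)$ for all $y\in E$. Since $\theta\mathcal K\subset C\mathcal K$, the function $\theta v$ is then admissible too, with a larger constant. Both $\partial^\alpha(\theta v)$ and $\omega_{s,\alpha}(\cdot,n)/L$ vary by at most $C\tau^\eta$ over a distance $\tau$. Hence every admissible $v$ satisfies

$$
|\partial^\alpha(\theta v)(x)|\le\frac CL\big(\omega_{s,\alpha}(x,n)+\varepsilon(x)\big),\qquad x\in\mathbb R^N.\tag{16}
$$

Let $\mathcal T$ be the linear operator of Appendix B.2 associated with $(\sigma(y))_{y\in E}$. Let $e_{y,l}$ be the field equal to $P_{y,l}$ at $y$ and to zero elsewhere. Define

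$$
\widehat f_\theta=\sum_{y\in E}\sum_l\widehat a_{y,l}\,\theta\,\mathcal Te_{y,l}.
$$

Writing $Jf=(J_yf)_{y\in E}$, we have

$$
\widehat f_\theta-\theta f=\theta\,(\mathcal TJf-f)+\sum_{y,l}\big(\widehat a_{y,l}-a_{y,l}(f)\big)\,\theta\,\mathcal Te_{y,l}.
$$

As $\|Jf\|_E\le L$, the function $(\mathcal TJf-f)/L$ is admissible, and (16) controls the first term.

For any choice of signs, the field $\sum_{y,l}\pm e_{y,l}$ has norm at most $D$, so its image by $\mathcal T$ is admissible. Choosing the signs according to $(x,\alpha)$, we deduce from (16) that

$$
\sum_{y,l}|\partial^\alpha(\theta\,\mathcal Te_{y,l})(x)|\le\frac CL\big(\omega_{s,\alpha}(x,n)+\varepsilon(x)\big).
$$

Minkowski's inequality and (15) now control the second term, with no dependence on the size of $E$.

Finally, set $\widehat f=\sum_\theta\widehat f_\theta$. This estimator is linear in the empirical measure, and a bounded number of its terms contribute near each point. □

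### 5.4. Proof of Theorem 2.3

For the upper bound, use Theorem 2.1 with a function $\varepsilon$ of arbitrarily small norm in $\mathbb L^p(\nu)$. For the lower bound, replace the supremum by the average under $\pi_n$, exchange the integrals, and apply (4) with $T=\widehat g(x)$. For the whole ball, $f_0\equiv1$, which gives the last assertion. □

### 5.5. Proof of Theorem 2.4

Put $t=n/\log n$. Consider all triples $(y,\alpha,r)$ with

$$
y\in(Nn)^{-1}\mathbb Z^N\cap[-n,n]^N,\qquad|\alpha|<n,\qquad r\in\{L2^{-j}:0\le j\le\lceil\log_2n\rceil\}.
$$

There are at most $n^{C(N)}$ of them. For each triple, let $U$ be the union of the sets $U_s$ over those $s>1\vee|\alpha|$ with $\omega_{s,\alpha}(y,t)\le r$. Discard the triple if there is no such $s$. The sets $U_s$ are nested, so $U$ is convex. Lemma 5.2, applied to $\ell(u)=\partial^\alpha u(y)$, provides a function $k$.

Let $Z_k$ be $n^{-1}\sum_ik(X_i)$ rounded to a nearest multiple of $r$. By (9) and a union bound, there is $A=A(N)$ such that, with probability at least $1-n^{-2}$,

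$$
\Big|Z_k-\int kf\,d\mu\Big|\le Ar\qquad\text{for all triples}.\tag{17}
$$

Let $\mathcal C_s$ be the set of functions of $\mathcal F_s$ satisfying (17). These sets are nested. They are compact for locally uniform convergence, by the Arzelà–Ascoli theorem, (A1) and dominated convergence. Hence the nonempty ones have a common element, which we take as $\widetilde f$. If all are empty, put $\widetilde f=0$. The vector $(Z_k)$ takes finitely many values, so this choice is measurable.

Assume that the true density satisfies (17) and belongs to $\mathcal F_s$. Then $\mathcal C_s$ contains both $f$ and $\widetilde f$. Given $y$ and $\alpha$, take the smallest $r$ in the list with $r\ge\omega_{s,\alpha}(y,t)$. Lemma 5.2 and (17) give

$$
|\partial^\alpha(\widetilde f-f)(y)|\le(4+2A)r\le(4+2A)\big(2\omega_{s,\alpha}(y,t)+L/n\big).
$$

Every $x\in[-n,n]^N$ satisfies $|x-y|_1\le1/n$ for some grid point $y$. Between $x$ and $y$, each of $\partial^\alpha f$, $\partial^\alpha\widetilde f$ and $\omega_{s,\alpha}(\cdot,t)$ varies by at most $Ln^{-(1\wedge(s-|\alpha|))}$. □

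### 5.6. Proof of Theorem 3.1

From now on, constants may depend on $L$.

Let $u\in K_s(n)$ and $P=cJ_xu$. To each strict descendant of a cube of $\mathcal W(x)$, attach the Taylor polynomial of $cu$ at its center. The distance from $x$ to a cube of $\mathcal W(x)$ is at most a constant times its side. Thus, for $c$ small, (1) and (2) show that all increments are allowed in (6). On each leaf, the attached polynomial differs from $cu$ by at most $Cc\tau^s$. Therefore, for every grid and $c$ small enough,

$$
|P|_{x,1}\le1,\qquad\Psi_x(P)\le Cc^2\Big(\int u^2d\mu+\tau^{2s}\Big)\le\frac1n.
$$

This bounds the modulus by a constant times the maximum.

Conversely, let $k^\sharp$ be the integer of Appendix B.1, and let $q>N(k^\sharp)^2$ be odd. Let $P$ satisfy the constraints of the theorem. In the $i$th grid, attach polynomials to cubes as follows:

* attach $P$ to the cubes of $\mathcal W(x)$ and to their ancestors of side at most 1;
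* attach to their descendants the polynomials realizing the minima in (6);
* attach zero to all other cubes.

Let $P_y^{(i)}$ be the polynomial of the leaf containing $y$, and put $\rho(y)=\max_i|P_y^{(i)}(y)|$. Then $P_x^{(i)}=P$ and $\int\rho^2d\mu\le q/n$. Summing the increments with (1) gives $|P_y^{(i)}|_{y,1}\le C$. It also gives

$$
|P^{(i)}_y-P^{(i)}_z|_{y,\delta}\le C\tag{18}
$$

whenever $y$ and $z$ lie in a common cube of side $\delta\le1$ of the $i$th grid.

Let $0<|y-z|\le1/(2q)$, and choose $\delta=2^{-j}$ in $(q|y-z|,2q|y-z|]$. As $q$ is odd, the numbers $i/q$ run modulo $\delta$ over all multiples of $\delta/q$. So at most $N$ of the $q$ grids separate $y$ from $z$ at this scale.

Consequently, for any set $S$ of at most $k^\sharp$ points, there is a grid $i$ such that

$$
|P_y^{(i)}-P_z^{(i)}|_{y,|y-z|}\le C\qquad\text{for all distinct }y,z\in S.
$$

For close pairs this follows from (18), and for the others from the bound on $|P_y^{(i)}|_{y,1}$. Whitney's theorem gives a function of norm at most $C$ having these Taylor polynomials on $S$.

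Now apply the finiteness theorem of Appendix B.1 with $E=\mathbb R^N$. At $x$, prescribe the polynomial $P$ and the set $\{0\}$. At $y\ne x$, prescribe the zero polynomial and the set $\{R:|R(y)|\le\rho(y)\}$. All these sets are Whitney convex with constant 1. We obtain $u$ with $\|u\|_s\le C$, $J_xu=P$ and $|u|\le C\rho$. Hence $u/C'\in K_s(n)$, and $|\partial^\alpha P(x)|\le C'\omega_{s,\alpha}(x,n)$. □

### 5.7. Proof of Proposition 3.1

By the Remez inequality [5], the $\mathbb L^2$ norm of a polynomial of $\mathcal P$ on a subset of the unit ball controls its coefficients. The constant depends only on $s$, $N$ and a lower bound for the volume of the subset. Under the volume condition, we apply this to $J_xu$ on $\Omega\cap B(x,h)$, for $u\in K_s(n)$. We get

$$
|\partial^\alpha u(x)|\le C\big(h^{s-|\alpha|}+h^{-|\alpha|-N/2}n^{-1/2}\big),
$$

and we take $h=n^{-1/(2s+N)}$.

Conversely, let $x\in\Omega$, $r\le1$ and $n=\lfloor1/(r^{2s}\mu(B(x,r)))\rfloor\ge1$. The function $c\,r^{s-|\alpha|}(\cdot-x)^\alpha\chi((\cdot-x)/r)$ belongs to $K_s(n)$. The assumed rate then forces $n\le Cr^{-(2s+N)}$, which gives $\mu(B(x,r))\ge cr^N$. □

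### 5.8. Proof of Proposition 4.1

The map $(x,y)\mapsto(x,y-\gamma(x))$ preserves area and commutes with $\partial_y$. Since $s>1$, it changes $\|\cdot\|_s$ by at most a constant factor. We may thus assume $\gamma=0$, and also that $n$ is large. Let $z=(x,y)\in\overline\Omega$ and $\varrho=h\wedge(x+h)^a$.

For the lower bound, consider

$$
u(z')=c\,h^{s-d}(y'-y)^d\chi\big((z'-z)/h\big),\qquad z'=(x',y').
$$

The set $\Omega\cap B(z,h)$ has area at most $4h\varrho$, and $|y'-y|\le\varrho$ on it. By (8), $u\in K_s(n)$ for $c$ small, and $\partial_y^du(z)=c\,d!\,h^{s-d}$.

For the upper bound, note that $\overline\Omega$ contains a rectangle $I\times I'$ with

$$
|I|\asymp h,\qquad|I'|\asymp\varrho,\qquad\operatorname{dist}(x,I)\le h,\qquad\operatorname{dist}(y,I')\le C\varrho.
$$

One may take $I=[x+h/2,x+h]$ if $x\le1/2$, and $I=[x-h,x]$ otherwise. Choose a smooth $\phi$, supported in the interior of $I'$, such that $\int\phi R=R(y)$ for polynomials $R$ of degree at most $m$, and $|\phi^{(j)}|\le C\varrho^{-1-j}$ for $j\le d$. For $u\in K_s(n)$, put

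$$
v(x')=\int\partial_y^du(x',y')\,\phi(y')\,dy'.
$$

Then $v$ has a bounded Hölder norm of order $s-d$, and $|v(x)-\partial_y^du(z)|\le C\varrho^{s-d}$. Integration by parts gives $\int_Iv^2\le C\varrho^{-2d-1}/n$. Comparing $v$ with its Taylor polynomial at $x$, we find

$$
|v(x)|\le C\big(h^{s-d}+(nh\varrho^{2d+1})^{-1/2}\big)=2Ch^{s-d}.
$$

This proves the first assertion.

By Theorem 2.3, the integrated risk is of order $\int_0^1x^ah(x)^{2(s-d)}dx$. Put

$$
h_0=n^{-1/(2(s-d)+1+a(2d+1))},\qquad h_1=n^{-1/(2s+2)},\qquad x_1=h_1^{1/a}\ge h_0.
$$

Equation (8) gives $h\asymp h_0$ on $[0,h_0]$ and $h\asymp h_1$ on $[x_1,1]$. These two intervals contribute $h_0^{2(s-d)+a+1}$ and $h_1^{2(s-d)}$, which are the two announced terms.

On $[h_0,x_1]$, we have $h\asymp(nx^{a(2d+1)})^{-1/(2(s-d)+1)}$, so the integrand is comparable to a power of $x$. Its integral is at most

$$
C\big(h_0^{2(s-d)+a+1}+x_1^{a+1}h_1^{2(s-d)}\log n\big),
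$$

which does not change the order. □

### 5.9. Proof of Proposition 4.2

Let $u$ satisfy $\|u\|_s<\infty$ and $u(x,y)=y-\gamma(x)$ near $\overline\Omega$. For $c>0$ small, $f=1+c(u-\int u\,d\mu)$ belongs to $\mathcal F_s$, and $\partial_yf(0,0)=c$. The mean of $\widehat P_h$ is the orthogonal projection $\Pi_hf$ of $f$ on polynomials in $\mathbb L^2(\Omega_h,\mu)$. Since $0<u<h^a$ on $\Omega_h$, the mean square of $\Pi_hu$ over $\Omega_h$ is at most $h^{2a}$.

Use the coordinates $X=x/h$ and $Y=y/h^b$. As $h\to0$, the uniform laws on $\Omega_h$ have uniformly bounded supports and converge to the measure $(a+1)X^a\,dX$ on the arc $Y=X^b$, $0<X<1$. The monomials $X^iY^j$ are linearly independent on this arc, because $b$ is irrational. Their Gram matrices therefore converge to an invertible matrix.

It follows that the coefficient of $Y$ in $\Pi_hu$ is $O(h^a)$. As $\Pi_h$ preserves constants, $\partial_y\Pi_hf(0,0)=O(h^{a-b})\to0$. □

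## APPENDIX A. PROOFS OF AUXILIARY RESULTS

### A.1. Proof of Lemma 5.1

On $B(x,2\delta)$, Taylor's formula gives $|\partial^\beta u|\le C\delta^{s-|\beta|}$ for $|\beta|\le m$. The Hölder seminorm of order $\eta$ of $\partial^\beta u$ on this ball is then at most $C\delta^{m-|\beta|}$. That of $\partial^\beta\theta$ is at most $C\delta^{-|\beta|-\eta}$. Leibniz's formula and $\delta\le A$ yield $\|\theta u\|_s\le C$. Since $|\theta u|\le A|u|$ and $\mathcal K$ is solid, the result follows. □

### A.2. Proof of Lemma 5.2

Let $p_U$ be the gauge of $U$. By homogeneity, on the span of $U$,

$$
|\ell(u)|\le r\,p_U(u)+r\sqrt t\,\|u/w\|_{\mathbb L^2(w\,d\mu)}.
$$

Apply the Hahn–Banach theorem to the subspace of pairs $(u,u/w)$ in $\operatorname{span}U\times\mathbb L^2(w\,d\mu)$. It gives a decomposition

$$
\ell(u)=\ell_1(u)+\int k_0u\,d\mu,\qquad|\ell_1|\le r\,p_U,\qquad\int k_0^2w\,d\mu\le r^2t.
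$$

Take $k=k_0\mathbf 1_{\{|k_0|\le rt\}}$. For $u\in U$, we have $|\int(k_0-k)u\,d\mu|\le(rt)^{-1}\int k_0^2w\,d\mu\le r$. □

## APPENDIX B. SOME EXTENSION THEOREMS

A *field* on $E\subset\mathbb R^N$ is a family $\mathbf P=(P_y)_{y\in E}$ in $\mathcal P$. Suppose that $|P_y|_{y,1}\le1$ and $|P_y-P_z|_{y,|y-z|}\le1$ for all $y\neq z$ in a finite set $E$. Whitney's theorem [18, Chapter VI] then gives $F$ with $\|F\|_s\le C(s,N)$ and $J_yF=P_y$ on $E$.

A closed convex symmetric set $\sigma\subset\mathcal P$ is *Whitney convex at $y$ with constant $A$* if $J_y(PR)\in A\sigma$ whenever $P\in\sigma$, $R\in\mathcal P$, $\delta\in(0,1]$ and

$$
|\partial^\beta P(y)|\le\delta^{s-|\beta|},\qquad|\partial^\beta R(y)|\le\delta^{-|\beta|}\qquad(|\beta|\le m).
$$

Given such sets $\sigma(y)$, $y\in E$, with a common constant $A$, put

$$
\|\mathbf P\|_E=\inf\big\{M>0:\ \exists F,\ \ \|F\|_s\le M,\ \ J_yF-P_y\in M\sigma(y)\ \text{for all }y\in E\big\}.
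$$

The next two results are Fefferman's theorems for the space $C^{m,\omega}$ with $\omega(t)=t^\eta$. In both, $C$ depends only on $s,N,A$.

### B.1. The Finiteness Theorem [10]

There is an integer $k^\sharp=k^\sharp(m,N)$ such that, for every set $E$ and every field $\mathbf P$,

$$
\|\mathbf P\|_E\le C\sup\big\{\|\mathbf P\|_S:\ S\subset E,\ \#S\le k^\sharp\big\}.
$$

### B.2. The Linear Extension Operator [11]

If $E$ is finite, there is a linear map $\mathcal T$ from fields to functions such that $\|\mathbf P\|_E\le1$ implies

$$
\|\mathcal T\mathbf P\|_s\le C\qquad\text{and}\qquad J_y(\mathcal T\mathbf P)-P_y\in C\sigma(y)\quad\text{for all }y\in E.
$$
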